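# Automata-less Monitoring in Real Time: Exact Verdicts for MITL via Trace-Checking

Claude

*Autonomous unpublished manuscript*

## Abstract

A monitor is *exact* if it reports a violation as soon as no continuation of the observed trace can satisfy the specification. Brunello, Geatti, Montanari, and Saccomanno showed that, for intentionally safe LTL formulas, exact monitoring amounts to evaluating the formula on the trace. In real time, general exact monitors simulate nondeterministic timed automata, while monitors that evaluate the formula can be late or miss a violation.

We prove that exact monitoring reduces to trace-checking for *every* formula of Metric Interval Temporal Logic (MITL), with past and future modalities, over finitely variable signals with no bound on the event rate. The bad prefixes of an MITL formula are defined by a computable MTL formula that never looks ahead. It has $2^{O(n^2)}$ subformulas, where $n$ is polynomial in the specification when constants are unary integers, and $2^{\Omega(n)}$ can be necessary. Hence every safe MITL formula has an intentionally safe MTL equivalent, and exact monitoring takes time linear in the trace.

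We also characterize the safety properties of MITL syntactically within MITL, which gives a real-time version of a theorem of Chang, Manna, and Pnueli. Finally, we show that intentionally safe forms can require punctual constraints, and that both positive results fail for full MTL over signals.

## 1 Introduction

In runtime verification, a monitor observes a growing execution. It answers $\bot$ on a *bad prefix*, all of whose continuations violate the specification, $\top$ on a *good prefix*, all of whose continuations satisfy it, and $?$ otherwise (Bauer, Leucker, and Schallhart 2011). The quantification over continuations is normally handled by an automaton.

*Trace-checking* is simpler, since it evaluates the formula on the data seen so far. However, it detects only the *informative* prefixes of Kupferman and Vardi (2001). Brunello et al. (2025) observed that nothing is lost for *intentionally safe* formulas, whose bad prefixes are all informative. They studied this condition for the formulas $\mathsf G\psi$ with $\psi$ pure past, which express all safety properties of LTL (Chang, Manna, and Pnueli 1992).

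The application that they cite uses Signal Temporal Logic (STL), whose temporal part is MITL. Here avoiding automata matters more, because timed automata cannot in general be determinized. Trace-checking also loses information on ordinary specifications, such as

$$\Box(\mathit{req}\to\mathsf F_{(1,2)}\mathit{grant})\ \wedge\ \Box(\mathit{off}\to\mathsf G_{(0,3)}\neg\mathit{grant}).$$

A request within one time unit after *off* makes a violation certain. Evaluating the formula may reveal this only two units later.

We ask whether every real-time specification can be rewritten so that trace-checking is exact. Throughout, traces are finitely variable Boolean signals. There are three contributions.

First, the answer is positive for all of MITL (Theorem 1). The bad prefixes are defined by a *causal* MTL formula, one that inspects only the past and the present. Its number of subformulas is singly exponential when constants are unary integers. Once this formula has been computed, exact monitoring takes time linear in the trace, however densely the events occur.

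Second, we characterize the safety fragment of MITL (Theorem 2). An MITL formula is safe exactly when it is equivalent to some $\Box\gamma$, where $\gamma$ is a pure past LTL combination of bounded MITL formulas. More generally, the safety closure of every MITL formula has this form, and trace-checking it finds each bad prefix within a fixed delay.

Third, we establish the limits of these results (Theorem 3). Causal formulas can need exponential size. Some safe MITL formulas have no intentionally safe equivalent within MITL. For full MTL, there is a safe formula whose violations no sound algorithm always detects, even with unbounded delay.

Exact real-time monitors have been built from event-clock automata (Bauer, Leucker, and Schallhart 2011) and from sets of zones of timed automata (Grosen et al. 2022). Formula-based monitors go back to Maler and Ničković (2004). Those of Ho, Ouaknine, and Worrell (2019) cover all of MTL, but target informative prefixes. Syntactic conditions sufficient for safety of MTL formulas appear in Ouaknine and Worrell (2007) and Amara et al. (2026). The latter also identify maximal monitorable fragments of a timed $\mu$-calculus. We know of no earlier temporal-logic definition of the exact verdicts of MITL, and of no linear bound for computing them without bounded variability.

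Our proofs use several existing ideas:

- regions (Alur and Dill 1994) and event clocks (Henzinger, Raskin, and Schobbens 1998);
- separation (Gabbay 1989) and pastification (Maler, Ničković, and Pnueli 2007);
- stacking of unit intervals (Ouaknine, Rabinovich, and Worrell 2009);
- the use of rational constants to describe a time window, and the extraction of unbounded modalities from bounded ones (Hunter, Ouaknine, and Worrell 2013).

The last paper proves that MTL with rational constants captures first-order metric logic. Its formulas may look ahead, and that route gives no elementary size bound.

Section 2 gives background. Section 3 states the main theorem, and Section 4 presents the construction. Section 5 treats the safety fragment, Section 6 gives the negative results, and Section 7 concludes. Proofs are in Appendix A.

## 2 Background

A *signal* is a map $w:\mathbb R\to2^{AP}$ with finitely many discontinuities in each interval $(-\infty,T]$. Its restriction to that interval is the *prefix* $w|_T$. A *trace* is a signal that is empty at negative times and satisfies a reserved proposition $\mathit{on}$ at all other times. Prefixes of traces always have $T\ge0$. Labelings of bounded intervals are also assumed to have finitely many discontinuities.

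### 2.1 Metric temporal logic

MTL formulas are built from propositions with Boolean connectives, $\mathsf U_I$, and $\mathsf S_I$. Here $I\subseteq(0,\infty)$ is an interval with rational or infinite endpoints. We have $w,t\models A\,\mathsf U_I\,B$ iff there is a *witness* $t'$ such that $t'-t\in I$, $B$ holds at $t'$, and $A$ holds on $(t,t')$. The modality $\mathsf S_I$ is the mirror image. The truth value of a formula is again a signal.

A trace satisfies $\phi$ if $\phi$ holds at time $0$. The usual semantics on $[0,\infty)$ is obtained by conjoining $\mathit{on}$ to the right argument of each $\mathsf S_I$.

We write $\mathsf F_IB=\top\,\mathsf U_I\,B$ and $\mathsf O_IB=\top\,\mathsf S_I\,B$, with duals $\mathsf G_I$ and $\mathsf H_I$, and $\Box A=A\wedge\mathsf GA$. An omitted subscript means $(0,\infty)$, and the subscript $1$ means $(0,1)$. Formulas are directed acyclic graphs, and the *size* $|\phi|$ is the number of nodes.

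A formula is *untimed* if all its intervals are $(0,\infty)$. It is *bounded* if all its intervals are bounded. It is in MITL if none is a singleton (Alur, Feder, and Henzinger 1996). A *unit formula* uses only $\mathsf U,\mathsf S,\mathsf U_1,\mathsf S_1$.

**Proposition 1** (Henzinger, Raskin, and Schobbens 1998; Hirshfeld and Rabinovich 2004). *Satisfiability of MITL with past is decidable. An MITL formula $\phi$ with integer constants at most $c$ can be rewritten as an equivalent unit formula of size polynomial in $|\phi|$ and $c$.*

The rewriting uses identities such as $\mathsf F_{(k,k+1)}B\equiv\mathsf F_{(k-1,k)}\mathsf G_1\mathsf F_1B$. Rational constants are handled by rescaling time. Negative times do not affect decidability. All subformulas are constant on a computable ray $(-\infty,-K]$, which can be collapsed to a point that stands in for every witness on the ray.

**Causal formulas.** For rational $c>0$, define the *delay* and *precedes* modalities

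$$\mathsf D_cA=\mathsf O_{[c,c]}A,\qquad A\,\mathsf P_c\,B=\mathsf D_c(A\,\mathsf U_{(0,c)}\,B),$$

and let $\mathsf D_0A=A$. Precedes is due to Maler, Ničković, and Pnueli (2007).

**Definition 1.** A formula is *causal* if it is built with Boolean connectives, $\mathsf S$, $\mathsf D_c$, and $\mathsf P_c$. It is *quasi-causal* if the untimed $\mathsf U$ is also allowed.

The value of a causal formula at $T$ depends only on $w|_T$. Since $\mathsf O_{(0,c)}A\equiv\top\,\mathsf P_c\,A$, bounded $\mathsf O$ and $\mathsf H$ are causal abbreviations. So are the following, for $0\le a<b$, where the first conjunct is omitted if $a=0$:

$$A\,\mathsf S_{(a,b]}B\equiv\mathsf H_{(0,a]}A\wedge\mathsf D_a\big((A\,\mathsf S\,B)\wedge\mathsf O_{(0,b-a]}B\big),$$

$$A\,\mathsf P_{(a,b]}B:=\mathsf D_b(A\,\mathsf U_{(a,b]}B)\equiv\mathsf D_{b-a}(A\wedge\mathsf H_{(0,a)}A)\wedge\big(A\,\mathsf P_{b-a}B\vee(B\wedge\mathsf H_{(0,b-a)}A)\big).$$

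We also use a folklore form of Kamp's theorem, proved in the appendix.

**Proposition 2.** *From a first-order sentence over $<$ and monadic predicates one can compute an untimed formula without $\mathsf U$ with the following property. On each labeling of $[a,t]$ or $(-\infty,t]$ with finitely many discontinuities, the sentence is true iff the formula holds at $t$.*

### 2.2 Safety, cosafety, and monitoring

A prefix is *bad* for $\phi$ if no trace extending it satisfies $\phi$. It is *good* if it is bad for $\neg\phi$. The formula $\phi$ is *safe* if every violating trace has a bad prefix, and *cosafe* if $\neg\phi$ is safe. Its *safety closure* is the set of traces with no bad prefix. The verdict $\mathrm{mon}_\phi(u)$ is $\bot$ on bad prefixes, $\top$ on good ones, and $?$ otherwise.

## 3 Automata-less monitoring in real time

### 3.1 Intentionally (co)safe formulas

We transfer the definitions of Kupferman and Vardi to signals. Formulas are first put in negation normal form, using the duals of $\mathsf U_I$ and $\mathsf S_I$.

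**Definition 2.** For a prefix $u$ ending at $T$, the relation $u,t\models_B\phi$ is defined by the usual clauses, except that no formula holds at a time after $T$. The prefix is *informative* for $\phi$ if $u,0\models_B\phi$.

**Definition 3.** A safe formula $\phi$ is *intentionally safe* if all its bad prefixes are informative for $\neg\phi$. A formula is *intentionally cosafe* if its negation is intentionally safe.

By induction on formulas, a prefix informative for $\phi$ is good for $\phi$, and its extensions remain informative. For causal formulas, $\models_B$ and $\models$ agree at all times up to $T$.

**Example.** Let $\mathit{nx}_c=\neg\mathsf F_{(0,c)}q\wedge\mathsf F_{(0,c]}q$, which says that the next $q$ is exactly $c$ units ahead. With $\oplus$ for exclusive or, put

$$\phi_{=}\ =\ \mathsf F_{(0,1)}(p\wedge\mathit{nx}_2)\ \oplus\ \mathsf F_{(1,2)}(p\wedge\mathit{nx}_1).$$

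This MITL formula is bounded, and hence safe. Consider a prefix that ends at time $2$ and contains no $q$. An extension satisfies $\phi_=$ iff its first $q$ occurs at $2+x$ for some $x\in(0,1)$ with $p(x)\ne p(1+x)$. So the prefix is bad iff $p$ on $(1,2)$ is an exact copy of $p$ on $(0,1)$. A verdict can therefore depend on unboundedly many punctual comparisons.

### 3.2 Exact monitoring via trace-checking

**Theorem 1.** *From a unit formula $\phi$ of size $n$ one can compute a causal formula $\mathrm{bad}_\phi$ of size $2^{O(n^2)}$ such that, for all traces $w$ and all $T\ge0$,*

$$\mathrm{mon}_\phi(w|_T)=\bot\iff w,T\models\mathrm{bad}_\phi .$$

By Proposition 1, this covers all of MITL. The verdict $\top$ is defined by $\mathrm{bad}_{\neg\phi}$.

**Corollary 1.** *Let $\phi$ be a unit formula of size $n$.*

1. *If $\phi$ is safe, it is equivalent to the intentionally safe MTL formula $\Box\neg\mathrm{bad}_\phi$. The dual holds if $\phi$ is cosafe.*
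2. *After preprocessing $\phi$, the verdicts at all instants of a prefix with $r$ discontinuities can be computed with $2^{O(n^2)}r$ operations. Additions and comparisons of timestamps count as single operations.*

For STL under the Boolean semantics, predicates are treated as propositions. Logical dependencies between them are handled by conjoining an invariant to $\phi$ and to $\neg\phi$. Continuations then range over all finitely variable, consistent valuations of the predicates.

## 4 Defining the bad prefixes

The construction has three steps. We first replace the unknown continuation by finitely many bits and real numbers. We then show that causal formulas can quantify over such data inside a unit window. Finally, we fold the affected part of the trace into one window.

### Step 1: Summarizing the continuation

For $\theta=A\,\mathsf U\,B$ and $t\le t'$, the semantics gives

$$\theta(t)\iff\text{there is a witness in }(t,t'],\ \text{ or }A\text{ holds on }(t,t']\text{ and }\theta(t').\tag{1}$$

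Fix a unit formula and a time $T$. Let

$$\mathrm{next}(B)=\inf(\{d\in(0,1):B(T+d)\}\cup\{1\}),$$

and define $\mathrm{last}(B)$ likewise with $T-d$. The *mark* $z_\theta$ is $\mathrm{next}(B)$ for a node $\theta=A\,\mathsf U_1B$, and $1-\mathrm{last}(B)$ for $\theta=A\,\mathsf S_1B$. For $\theta=A\,\mathsf U_1B$ and $t\le T$,

$$\theta(t)\iff\text{there is a witness in }(t,T],\ \text{ or }A\text{ holds on }(t,T],\ \theta(T),\text{ and }t>T-1+z_\theta.\tag{2}$$

Indeed, the last inequality says that $B$ occurs in $(T,t+1)$. The earlier of such an occurrence and a witness for $\theta(T)$ is a witness for $\theta(t)$. Past nodes satisfy the mirror images of (1) and (2).

**Definition 4.** The *interface* $\iota(w,T)$ consists of the truth values of all nodes at $T$ and all the marks. Its *region* keeps the truth values and only the order, with ties, of the marks and the numbers $0,1$.

A *prophecy* $f$ gives a bit to every future node and a mark to every $\mathsf U_1$-node. Given a prefix $u$ ending at $T$, it determines *$f$-values* of all nodes on $(-\infty,T]$. Future nodes are evaluated by (1), with $t'=T$, and by (2), using the bit in place of $\theta(T)$. Other nodes are evaluated as usual. This gives an interface $\iota(u,f)$, whose future marks are those of $f$.

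If $f$ is read off an actual extension of $u$, the $f$-values are the true values on that extension.

**Lemma 1.** *Suppose $\iota(u,f)=\iota(w',T)$. Let $w$ follow $u$ up to $T$ and $w'$ afterwards. On $w$, every node has its $f$-values up to $T$, and its values in $w'$ from $T$ on.*

**Lemma 2.** *Each comparison among the marks, $0$, and $1$ is expressed at $T$ by a bounded MITL combination of the right arguments of the nodes concerned.*

Let $\mathit{init}=\mathit{on}\wedge\neg\mathsf O_1\mathit{on}$ and $\phi^*=(\mathit{init}\wedge\phi)\vee\mathsf O(\mathit{init}\wedge\phi)$. On a trace, $\phi^*$ holds at a time $T\ge0$ iff the trace satisfies $\phi$. From now on we take interfaces with respect to $\phi^*$.

Let $\mathcal R$ be the set of regions that occur at nonnegative times on traces satisfying $\phi$. By Lemma 2 and Proposition 1, $\mathcal R$ is computable.

**Lemma 3.** *A prefix $u$ of a trace is not bad for $\phi$ iff the region of $\iota(u,f)$ belongs to $\mathcal R$ for some prophecy $f$.*

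### Step 2: Quantifying inside causal formulas

A *cut* $(T,v)$ of a quasi-causal formula gives a bit $v(\theta)$ to every untimed $\mathsf U$-node $\theta$. Under the cut, these nodes are evaluated on $(-\infty,T]$ by (1), with $t'=T$ and $v(\theta)$ in place of $\theta(T)$. The resulting values satisfy (1) for all $t\le t'\le T$.

**Lemma 4.** *From a quasi-causal formula $\psi$ with $k$ untimed $\mathsf U$-nodes one can compute a causal formula $\lceil\psi\rceil$ of size $2^{O(k)}|\psi|$. It holds at $T$ iff $\psi$ holds at $T$ under some cut $(T,v)$. In particular, $\psi$ implies $\lceil\psi\rceil$.*

Now let $\alpha$ be an untimed formula whose propositions are divided into *observed* and *hidden* ones. A labeled closed interval *satisfies* $\alpha$ if $\alpha$ holds at its last point when all modalities range over that interval. We call $\alpha$ *tame* if, in each interval satisfying it, every hidden proposition has at most one interior discontinuity.

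**Lemma 5.** *From a tame formula $\alpha$ one can compute a causal formula $W(\alpha)$ of size $2^{O(|\alpha|)}$ over the observed propositions. It holds at $T$ iff some valuation of the hidden propositions makes $[T-1,T]$ satisfy $\alpha$.*

The difficulty is that a formula that has moved into the window can no longer locate its endpoints. We divide the evaluation of $\alpha$ into exponentially many pieces, each described by an invariant. One piece must be long. We approach it from both ends of the window, measuring the other pieces approximately, and the long piece absorbs the errors.

### Step 3: Folding the trace into one window

List the nodes of $\phi^*$ as $\theta_0,\dots,\theta_{n-1}$, with arguments first. This changes $n$ by an additive constant.

**The distant past.** We define a quasi-causal formula $\hat\theta_j$, whose intended value at $t$ is $\theta_j(t-j)$. For $A=\theta_a$ and $d\ge a$, write $A^{[d]}=\mathsf D_{d-a}\hat\theta_a$.

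- If $\theta_j$ is a proposition or a constant, then $\hat\theta_j=\mathsf D_j\theta_j$.
- If $\theta_j=A\,\mathsf U_1B$, then $\hat\theta_j=A^{[j-1]}\,\mathsf P_1\,B^{[j-1]}$.
- Otherwise, keep the connective and replace each argument $A$ by $A^{[j]}$. Here $A\,\mathsf S_1B$ is written as $(A\,\mathsf S\,B)\wedge(\top\,\mathsf P_1B)$.

**The recent past.** For each node $\theta$ and $0\le i\le n$, we define an untimed formula $\theta^i$, called *row $i$*. It is evaluated inside $(T-1,T]$, and its intended value at $t$ is the $f$-value $\theta(t-i)$.

The prophecy is encoded by hidden propositions. Each future node has a constant proposition $\nu_\theta$ for its bit. Each $\mathsf U_1$-node also has a proposition $\mu_\theta$, true exactly on $(T-1+z_\theta,T]$.

All rows of propositions, and row $n$ of every node, are fresh observed propositions. For $i<n$, Boolean connectives act row by row. A future node and a past node with arguments $A,B$ have, respectively,

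$$\theta^i=(A^i\,\mathsf U\,B^i)\vee(\mathsf GA^i\wedge\kappa),\qquad\theta^i=(A^i\,\mathsf S\,B^i)\vee(\mathsf HA^i\wedge\kappa).$$

The formula $\kappa$ accounts for witnesses outside the row.

| Modality | $\kappa$ |
|---|---|
| $\mathsf U$, $i=0$ | $\nu_\theta$ |
| $\mathsf U$, $i>0$ | $\mathsf O\,\mathsf H\,\theta^{i-1}$ |
| $\mathsf U_1$, $i=0$ | $\nu_\theta\wedge\mu_\theta$ |
| $\mathsf U_1$, $i>0$ | $\mathsf O(B^{i-1}\wedge\mathsf HA^{i-1})$ |
| $\mathsf S$ | $\mathrm{end}\big(B^{i+1}\vee(A^{i+1}\wedge\theta^{i+1})\big)$ |
| $\mathsf S_1$ | $\mathsf F(B^{i+1}\wedge\mathsf GA^{i+1})$ |

Here $\mathrm{end}(C)=(C\wedge\neg\mathsf F\top)\vee\mathsf F(C\wedge\neg\mathsf F\top)$ reads $C$ at $T$.

For $\theta=A\,\mathsf S_1B$, put $\mu_\theta=\neg\mathsf F(B^0\wedge\mathsf F\top)$. Associate $\top$ with the number $0$ and $\bot$ with the number $1$. Now every mark $z$ has a formula $\mu$ that is false before $T-1+z$ and true after it. Thus $z<z'$ iff $\mathsf O((\mu\wedge\neg\mu')\,\mathsf U\,\top)$ holds at $T$.

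For a region $\rho$, let $\alpha_\rho$ state the following at $T$.

- (a) Each $\nu_\theta$ is constant, and each hidden $\mu_\theta$ satisfies $\mu_\theta\to\mathsf G\mu_\theta\wedge(\mu_\theta\,\mathsf S\,\top)$ everywhere.
- (b) For each untimed $\mathsf U$-node $\theta_j$, we have $\theta_j^{\,j}\leftrightarrow b_j$, where $b_j$ is a fresh observed proposition.
- (c) The values in row $0$ and the order of the marks are those of $\rho$.

Condition (a) says exactly that the hidden propositions encode a prophecy. To evaluate $\alpha_\rho$ on $[T-1,T]$, conjoin $\mathsf O\top$ to the right argument of each $\mathsf S$, so that the first point is ignored. The result is tame and has size $O(n^2)$.

Let $\Psi$ be $\bigvee_{\rho\in\mathcal R}W(\alpha_\rho)$ after the substitution

$$p^i:=\mathsf D_ip,\qquad\theta_j^{\,n}:=\mathsf D_{n-j}\hat\theta_j,\qquad b_j:=\hat\theta_j .$$

**Lemma 6.** *The formula $\lceil\Psi\rceil$ holds at $T$ on $w$ iff the region of $\iota(w|_T,f)$ belongs to $\mathcal R$ for some prophecy $f$.*

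We define $\mathrm{bad}_\phi=\neg\lceil\Psi\rceil$.

## 5 The safety fragment of MITL

The formula $\mathrm{bad}_\phi$ uses punctual delays. If a bounded detection delay is acceptable, one can stay within MITL. Call a formula *almost past* if it is built from bounded MITL formulas with Boolean connectives and the untimed $\mathsf S$.

**Theorem 2.** *From an MITL formula $\phi$ one can compute an almost past formula $\gamma$ and a number $K$ such that:*

1. *$\Box\gamma$ defines the safety closure of $\phi$;*
2. *for every trace $w$, if $w|_T$ is bad for $\phi$, then $w|_{T+K}$ is informative for $\neg\Box\gamma$.*

*Consequently, $\phi$ is safe iff it is equivalent to $\Box\gamma'$ for some almost past $\gamma'$, and safety of MITL formulas is decidable.*

Intuitively, a short wait lets us observe the marks, so that only finitely many bits remain to be guessed. For this, the marks must not depend on the distant future. A unit formula is *flat* if no untimed modality occurs below $\mathsf U_1$ or $\mathsf S_1$. The next lemma is a non-punctual version of a rewriting of Hunter, Ouaknine, and Worrell (2013).

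**Lemma 7.** *Every unit formula can be effectively rewritten as an equivalent flat unit formula.*

## 6 Limits of trace-checking

**Theorem 3.**

1. *For every $k$ there is a safe untimed formula of size $O(k)$ such that every causal formula defining its bad prefixes has size at least $2^k$.*
2. *The safe MITL formula $\phi_=$ is not equivalent to any intentionally safe MITL formula.*
3. *There is a safe MTL formula for which no algorithm, on traces with rational timestamps, answers $\bot$ only on bad prefixes and does so on all sufficiently long prefixes of each violating trace.*

Informativeness is decidable on prefixes with rational timestamps. So the formula in item 3 has no intentionally safe MTL equivalent. Nor is it equivalent to any $\Box\gamma$ with $\gamma$ a pure past combination of bounded MTL formulas.

## 7 Conclusions and Future Work

For MITL over finitely variable signals, the quantification over continuations can be compiled into a causal MTL formula, after which exact monitoring is trace-checking. Within MITL itself, the same can be done up to a bounded delay. The compilation uses MITL satisfiability tests, which are carried out once, before monitoring begins.

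The gap between $2^{\Omega(n)}$ and $2^{O(n^2)}$ remains open, and we have not bounded the size of $\gamma$ in Theorem 2. Another question is whether causal formulas can compute the exact range of STL robustness values over all continuations.

## A Proofs of theorems

### Proof of Proposition 2

For a letter $a$, let $o_a=a\wedge(a\,\mathsf S\,\top)$. Divide the domain into *blocks*: the maximal intervals on which a fixed $o_a$ holds, and the single points at which none holds. Label each block by its letter and its kind. This gives a finite word.

An interval block is left-open, and it is right-open exactly when the next block is a single point. The order type of a block is therefore determined by its label and the next one. By the composition theorem for ordered sums, the sentence translates effectively into a first-order sentence on the word. By Kamp's theorem for finite words (Kamp 1968; Gabbay et al. 1980), that sentence is equivalent, at the last position, to a formula using yesterday and non-strict since.

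Both modalities translate back. If $A$ and $B$ are constant on blocks, non-strict since is

$$A\,\mathsf S'B=B\vee(A\wedge((A\vee B)\,\mathsf S\,B)).$$

"$A$ holds on the previous block" is $A\,\mathsf S\,\top$ at a single-point block, and $o_a\,\mathsf S'(A\wedge\neg o_a)$ on an $o_a$-block. ∎

### Proof of Lemma 1

We use induction on nodes. Propositions and Boolean connectives are immediate.

From $T$ on, the value of a future node depends only on its arguments after $T$. The same holds for its mark. These therefore agree with $w'$, and hence with $\iota(u,f)$. Equation (1) or (2) now gives the $f$-values up to $T$.

Symmetrically, a past node has its $f$-values up to $T$, and its mark is that of $\iota(u,f)$. Its value at $T$ and its mark thus agree with $w'$. The mirror equations give agreement with $w'$ from $T$ on. ∎

### Proof of Lemma 2

We have $\mathrm{next}(B)<\mathrm{next}(C)$ iff

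$$\neg C\ \mathsf U_1\ \big(B\wedge\neg C\wedge(\neg C\,\mathsf U_1\top)\big)$$

holds at $T$. The mirror formula compares values of $\mathrm{last}$. The arguments $\top$ and $\bot$ give comparisons with $0$ and $1$.

It remains to compare $x+y$ with $1$, for $x=\mathrm{next}(B)$ and $y=\mathrm{last}(C)$. If $x$ or $y$ is in $\{0,1\}$, the previous comparisons suffice.

Otherwise, let $\bar B=B\vee(B\,\mathsf U_1\top)\vee(B\,\mathsf S_1\top)$, which defines the topological closure of $B$, and define $\bar C$ likewise. The first $\bar B$ after $T$ is at $T+x$, and the last $\bar C$ before $T$ is at $T-y$. Consider

$$(\mathsf F_{(0,\frac12)}\bar B\wedge\mathsf O_{(0,\frac12)}\bar C)\ \vee\ \mathsf O_{(0,\frac12]}(\bar C\wedge\mathsf F_I\bar B)\ \vee\ \mathsf F_{(0,\frac12]}(\bar B\wedge\mathsf O_I\bar C).$$

This expresses $x+y<1$ for $I=(\frac12,1)$, and $x+y\le1$ for $I=(\frac12,1]$. Indeed, each disjunct supplies two sufficiently close points on opposite sides of $T$. Conversely, the three disjuncts cover the cases $x,y<\frac12$, $x\ge\frac12$, and $y\ge\frac12$. ∎

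### Proof of Lemma 3

If $u$ extends to a trace satisfying $\phi$, read $f$ off that trace.

Conversely, suppose the region of $\iota(u,f)$ occurs at a nonnegative time on a trace $w'$ satisfying $\phi$. Translate $w'$ so that this time is $T$. Choose an increasing bijection $g$ of $[0,1]$ that sends the marks of $w'$ to those of $\iota(u,f)$. Deform $w'$ by

$$T+j+z\mapsto T+j+g(z)\qquad(j\in\mathbb Z,\ 0\le z<1).$$

This map preserves order and commutes with $+1$, so it preserves all unit formulas. The two interfaces are now equal. Lemma 1 gives a trace extending $u$ on which $\phi^*$ holds at $T$. That trace satisfies $\phi$. ∎

### Proof of Lemmas 4 and 5

Parts (i)–(iii) prove Lemma 5 for formulas without $\mathsf U$. Part (iv) derives Lemma 4 from that case, and part (v) completes Lemma 5.

**(i) Runs and tiles.** A *state* assigns truth values to all nodes of $\alpha$. A *run* on $[a,b]$ is a labeling by states that:

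- agrees with the signal on observed propositions;
- respects the Boolean connectives;
- satisfies (1) and its mirror image for all pairs of times in $[a,b]$.

Runs can be restricted to subintervals. Two runs that agree at a common endpoint can be concatenated.

A state is *initial* if all $\mathsf S$-nodes are false. It is *final* if all $\mathsf U$-nodes are false and $\alpha$ is true. A run from an initial to a final state is *accepting*. By induction on nodes, an accepting run gives every node its value within the interval. We must therefore express that $[T-1,T]$ has an accepting run.

A *tile* $(s,s',L,M,R)$ consists of two states and three untimed formulas over the observed propositions. It *fits* $[a,b]$, where $a<b$, if $L$ holds at $a$, $M$ on $(a,b)$, and $R$ at $b$. These formulas are evaluated on the whole signal. We use two kinds of tiles.

*Steady tiles.* Take states $s,s'',s'$. Suppose that the labeling with $s$ at $a$, $s''$ inside, and $s'$ at $b$ meets the last two conditions on runs. This does not depend on $a$ and $b$. Let $L,M,R$ say that the observed propositions have their values in $s,s'',s'$, respectively.

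*Lane tiles.* A *lane* $\ell$ gives constant values to all hidden propositions and to some temporal nodes, called *frozen*. Let $\theta^\ell$ be the node $\theta$ after these replacements. Let $M$ be the conjunction of $A^\ell\wedge\neg B^\ell$ over all frozen nodes, where $A,B$ are the arguments of the node. For any states $s,s'$, put

$$L=M\wedge\bigwedge_\theta(\theta^\ell\leftrightarrow s(\theta)),\qquad R=M\wedge\bigwedge_\theta(\theta^\ell\leftrightarrow s'(\theta)).$$

There are $2^{O(|\alpha|)}$ tiles. Each has size $O(|\alpha|)$ and at most $|\alpha|$ $\mathsf U$-nodes.

*Claim A. If a tile fits $[a,b]$, in the usual semantics or under a cut at a time at least $b$, then $[a,b]$ has a run from $s$ to $s'$.*

For steady tiles this is immediate. For lane tiles use $t\mapsto(\theta^\ell(t))_\theta$. Unfrozen nodes satisfy their equations in either semantics. For a frozen node, $A\wedge\neg B$ holds throughout $[a,b]$, so its equation says only that it is constant.

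**(ii) Short tilings.** Put $m=3(|\alpha|+1)2^{|\alpha|}$.

*Claim B. An accepting run divides into at most $m$ consecutive intervals, each fitted by a tile whose states are those of the run at the endpoints.*

First split at the discontinuities of the hidden propositions. By tameness, this gives at most $|\alpha|+1$ open intervals. Process the temporal nodes, arguments first. On each current interval $(x,y)$, we maintain a lane that agrees with the run on the nodes already processed.

Consider $\theta=A\,\mathsf U\,B$. Call a point *decisive* if $\neg A\vee B$ holds there. Let $z$ be the supremum of the decisive points in $(x,y)$, or $x$ if there are none.

- On $(z,y)$, $A\wedge\neg B$ holds and $\theta$ is constant. Freeze $\theta$ there.
- Each $t\in(x,z)$ has a later decisive point $t'<y$. By (1), $\theta(t)$ holds iff there is a witness in $(t,t']$. The same is true of $A^\ell\,\mathsf U\,B^\ell$. Leave $\theta$ unfrozen there.

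The case of $\mathsf S$ is symmetric. Each node at most doubles the number of intervals.

Finally, in each interval choose $x<x'<y'<y$ such that the run is constant on $(x,x')$ and on $(y',y)$. Steady tiles fit $[x,x']$ and $[y',y]$, and a lane tile fits $[x',y']$. This proves the claim.

**(iii) Measuring a tiling.** Put $\delta=1/(4m^2)$, $\varepsilon=m\delta$, and $J_d=((d-1)\delta,d\delta]$. Fix a *pivot* tile $\pi=(s_\pi,s'_\pi,L_\pi,M_\pi,R_\pi)$. For $0\le i<m$, $0\le e\le1/\delta$, and states $s$, define $X_{i,e,s}$ and $Y_{i,e,s}$ as follows. At level $i=0$ they are false, except for

$$X_{0,0,s_\pi}=L_\pi\wedge\mathsf G_{(0,\varepsilon]}M_\pi,\qquad Y_{0,0,s'_\pi}=R_\pi\wedge\mathsf H_{(0,\varepsilon]}M_\pi.$$

At the following levels,

$$X_{i+1,e,s}=\bigvee L\wedge\big(M\,\mathsf U_{J_d}(R\wedge X_{i,e-d,s'})\big),$$

$$Y_{i+1,e,s'}=\bigvee R\wedge\big(M\,\mathsf S_{J_d}(L\wedge Y_{i,e-d,s})\big).$$

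The disjunctions range over $1\le d\le e$ and the tiles $(s,s',L,M,R)$ with the indicated state. Thus $X$ follows $i$ tiles forward to the pivot, and $Y$ follows $i$ tiles backward to it. In both cases the total duration lies in $[e\delta-\varepsilon,e\delta]$. Let

$$\Gamma_\pi=\bigvee\ \mathsf D_1X_{i,e,s}\ \wedge\ \mathsf D_{e'\delta}\mathsf H_{(0,1-(e+e')\delta)}M_\pi\ \wedge\ Y_{i',e',s'},$$

over all indices with $s$ initial, $s'$ final, and $(e+e')\delta+\varepsilon<1$.

Suppose a disjunct holds at $T$. By Claim A, its first conjunct gives a run from $s$ to $s_\pi$ on some $[T-1,x]$. Its last conjunct gives a run from $s'_\pi$ to $s'$ on some $[y,T]$. Either part may consist of no tiles. We have

$$x\le T-1+e\delta\le x+\varepsilon,\qquad y-\varepsilon\le T-e'\delta\le y,$$

so $x<y$. The formula $M_\pi$ holds on $(x,x+\varepsilon]$, on $(T-1+e\delta,T-e'\delta)$, and on $[y-\varepsilon,y)$. These intervals cover $(x,y)$. Hence $\pi$ fits $[x,y]$, and concatenation gives an accepting run.

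Conversely, take a tiling from Claim B, and choose its longest tile as the pivot. Its length is at least $1/m=4\varepsilon$. Rounding the other lengths up to multiples of $\delta$ adds less than $\varepsilon$ in total. The corresponding disjunct is therefore present and true.

The bounded future modalities are removed by working with $\tilde X_{i,e,s}=\mathsf D_{e\delta+\varepsilon}X_{i,e,s}$. Its base formula is $\mathsf D_\varepsilon L_\pi\wedge M_\pi\wedge\mathsf H_{(0,\varepsilon)}M_\pi$. With $c=(e-d)\delta+\varepsilon$, its recursive disjuncts are

$$\mathsf D_{e\delta+\varepsilon}L\wedge\big((\mathsf D_cM)\ \mathsf P_{J_d}\ (\mathsf D_cR\wedge\tilde X_{i,e-d,s'})\big).$$

Also $\mathsf D_1X_{i,e,s}\equiv\mathsf D_{1-e\delta-\varepsilon}\tilde X_{i,e,s}$. So $\bigvee_\pi\Gamma_\pi$ is quasi-causal and has size $2^{O(|\alpha|)}$. If $\alpha$ has no $\mathsf U$, it is causal.

Proposition 2 and rescaling now give the following.

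*Claim C. A fixed first-order property of $[t-c,t]$ is expressed at $t$ by a causal formula of size independent of $c$. Its constants are fixed rational multiples of $c$, and none exceeds $c$.*

**(iv) Removing untils.** First consider a causal formula over an extra proposition $\eta$, which stands for $A\,\mathsf U\,B$ with $A,B$ causal. For each node $\chi$ and bit $b$, we build a causal formula $\chi^b$. Its value at $t$ is the value of $\chi$ at $t$ under the cut $(t,b)$.

Put $\eta^b=b$. Other propositions and Boolean connectives are immediate. Let $\chi$ be a temporal node.

Under the cut $(t,b)$, the value $\eta(t')$ at $t'\le t$ is first-order definable from $A$ and $B$ on $[t',t]$. By (1), this cut agrees up to $t'$ with the cut $(t',\eta(t'))$. So an argument $C$ of $\chi$ has the value $C^{\eta(t')}(t')$ at $t'$.

It follows that the value of $\chi$ at $t$ is a fixed first-order property of $A$, $B$, and the two versions of its arguments. The domain is $(-\infty,t]$ for $\mathsf S$, and $[t-c,t]$ for $\mathsf D_c$ and $\mathsf P_c$. Proposition 2 or Claim C gives $\chi^b$ with a constant number of new nodes. Removing $\eta$ thus multiplies the size by a constant.

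For a formula $\psi$ with $k$ untils, regard an innermost one as a fresh proposition. Remove the other $k-1$ by induction, and then remove this one as above. For each $v$ we obtain a causal formula of size $2^{O(k)}|\psi|$ that gives the value of $\psi$ at $T$ under $(T,v)$. Their disjunction is $\lceil\psi\rceil$. Choosing the true values for $v$ shows that $\psi$ implies $\lceil\psi\rceil$. This proves Lemma 4.

**(v) The general window.** The formula $\Gamma_\pi$ has exponentially many untils, so we apply Lemma 4 to one tile at a time.

View each recursive disjunct of $\tilde X$ or $Y$ as a formula $\chi(r)$, where a fresh proposition $r$ stands for the preceding level. It has at most $|\alpha|$ untils. Replace it by $\lceil\chi(r)\rceil$, and only then substitute the modified preceding level for $r$. In the resulting formula $\Gamma'_\pi$, the only untils are those of the pivot. Put

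$$W(\alpha)=\bigvee_\pi\lceil\Gamma'_\pi\rceil .$$

This formula is causal and has size $2^{O(|\alpha|)}$.

Each $\chi(r)$ is monotone in $r$ and implies $\lceil\chi(r)\rceil$. By induction on levels, $\Gamma_\pi$ implies $\Gamma'_\pi$, and hence $W(\alpha)$. So every accepting run is detected.

Conversely, fix a cut at $T$ under which $\Gamma'_\pi$ holds. If a modified disjunct holds at $t\le T$, its tile fits under some cut at $t$. The interval that it fits ends no later than $t$ and has its duration in $J_d$, and the preceding level holds at the required time. Claim A gives a run between the two states of the tile.

Different tiles may use different cuts, but their runs concatenate because their endpoint states agree. All occurrences of the pivot use the one cut at $T$. The covering argument of (iii) therefore shows that the pivot fits under that cut. We again obtain an accepting run. ∎

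### Proof of Lemma 6

Fix a prophecy $f$ and a cut $(T,v)$ of $\Psi$. The untils of $\Psi$ are among the nodes $\hat\theta_j$. Call $v$ *correct at* an untimed $\mathsf U$-node $\theta_j$ if $v(\hat\theta_j)$ is the $f$-value $\theta_j(T-j)$.

We first check that the $f$-values satisfy the row equations. Row $i$ covers $(T-i-1,T-i]$, and the first disjunct handles witnesses in that row.

- For $\mathsf U$, equation (1) requires $\theta(T-i)$. If $i=0$, this is the bit of $f$. If $i>0$, it is the value of $\theta$ just after $T-i$, since a strict until is right-continuous on finitely variable signals. That value is expressed by $\mathsf{OH}\theta^{i-1}$.
- For $\mathsf U_1$ and $i=0$, the equation is (2). For $i>0$, a witness outside the row lies in row $i-1$ at a position before $t$.
- For $\mathsf S$, a witness outside the row requires $B\vee(A\wedge\theta)$ at $T-i-1$, the last point of row $i+1$.
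- For $\mathsf S_1$, such a witness lies in row $i+1$ at a position after $t$.

We now use induction on $j$. Suppose that all earlier hatted formulas and rows have their intended values.

If $\theta_j$ is not an untimed until, then $\hat\theta_j(t)$ is the $f$-value $\theta_j(t-j)$ for all $t\le T$. For $\mathsf U_1$, this uses $t-j\le T-1$, which excludes the second case of (2). Row $n$ is therefore right, and the row equations give the other rows.

If $\theta_j$ is an untimed until, rows $0,\dots,n-1$ are right, because they do not use row $n$ of $\theta_j$. Since $\hat\theta_j(T)=v(\hat\theta_j)$, condition (b) for $j$ says exactly that $v$ is correct at $\theta_j$. In that case, (1) shows that $\hat\theta_j$ and row $n$ are right too.

Thus (b) holds iff $v$ is correct at every until. When it does, (c) says that $\iota(w|_T,f)$ has region $\rho$. Every prophecy has a correct cut. By Lemmas 4 and 5, $\lceil\Psi\rceil$ quantifies existentially over $v$, $\rho\in\mathcal R$, and $f$, which proves the lemma. ∎

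### Proof of Theorem 1 and Corollary 1

Correctness follows from Lemmas 3 and 6. There are $2^{O(n\log n)}$ regions, each $W(\alpha_\rho)$ has size $2^{O(n^2)}$, and $\Psi$ has at most $n$ untils. This gives the size bound.

A trace satisfies $\Box\neg\mathrm{bad}_\phi$ iff it has no bad prefix. For safe $\phi$, this is equivalent to satisfying $\phi$. At the end of a bad prefix, $\mathrm{bad}_\phi$ holds, and by causality it holds under $\models_B$. This proves item 1 of the corollary.

For item 2, note that the constants start as multiples of $\delta$ or as integers at most $n$. Each passes through $O(n^2)$ rounds of until removal. By Claim C, a round multiplies the common denominator by a fixed integer and does not increase the largest constant. Taking the same $m$ for all $\rho$, all constants are at most $n$ and have a common denominator $Q=2^{O(n^2)}$.

A discontinuity of a causal node is a discontinuity of an argument, possibly shifted by the constant of the node. It is therefore an input discontinuity shifted by a multiple of $1/Q$ that is at most $n|\mathrm{bad}_\phi|$. So each node has at most $2^{O(n^2)}r$ discontinuities. Its values are computed in one left-to-right pass over those of its arguments. The same applies to $\mathrm{bad}_{\neg\phi}$. ∎

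### Proof of Lemma 7

The identity

$$A\,\mathsf U_{(0,k+1)}B\equiv A\,\mathsf U_1\big(B\vee(A\wedge(A\,\mathsf U_{(0,k)}B))\big)$$

and its mirror image let us use intervals $(0,k)$ in bounded unit formulas.

We use induction on the *rank*, the nesting depth of untimed modalities. Formulas of rank $0$ are flat. Otherwise, write the formula as $\Xi(\eta_1,\dots,\eta_h)$, where $\Xi$ is bounded and each $\eta_i$ begins with an untimed modality. Choose an integer $K\ge1$ such that the value of $\Xi$ at $t$ depends only on $N=(t-K,t+K)$.

For $\eta=A\,\mathsf U\,B$, put

$$\lambda=\mathsf G_{(0,2K)}(A\wedge\neg B),\qquad\eta^0=A\,\mathsf U_{(0,2K)}B,\qquad\eta^1=\eta^0\vee\lambda.$$

For $\mathsf S$, use the mirror formulas. Where $\lambda$ is false, $\eta$ agrees with $\eta^0$. Where $\lambda$ is true, $\eta^0$ is false. By (1), $\eta$ has the same value at all $\lambda$-points of $N$.

So $\eta$ agrees with $\eta^b$ throughout $N$, where $b=1$ iff $\lambda\wedge\eta$ holds somewhere in $N$. This bit is expressed at $t$ by

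$$\mathit{sel}=(\lambda\wedge\eta)\vee\big(\mathsf F_{(0,K)}\lambda\wedge((\lambda\to\eta)\,\mathsf U\,(\lambda\wedge\eta))\big)\vee\big(\mathsf O_{(0,K)}\lambda\wedge((\lambda\to\eta)\,\mathsf S\,(\lambda\wedge\eta))\big).$$

The original formula is therefore equivalent to

$$\bigvee_{b\in\{0,1\}^h}\Big(\bigwedge_i(\mathit{sel}_i\leftrightarrow b_i)\wedge\Xi(\eta_1^{b_1},\dots,\eta_h^{b_h})\Big).$$

This is an untimed combination of formulas of smaller rank, to which the induction hypothesis applies. ∎

### Proof of Theorem 2

By Proposition 1 and Lemma 7, assume that $\phi$ is a flat unit formula. Then so is $\phi^*$.

Given $w$, $T$, and bits $v$ for the untimed $\mathsf U$-nodes, extend $v$ to a prophecy $f_v$ by using the true bits and marks of all $\mathsf U_1$-nodes. Under $f_v$, bounded nodes have their true values. By flatness, all marks are then the true ones. By Lemma 2, their order is expressed by bounded MITL formulas.

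The $f_v$-value at $T$ of any other node is a first-order property of the bounded nodes on $(-\infty,T]$. By Proposition 2, it is expressed by an almost past formula. Hence there is an almost past formula $\gamma$ saying that, for some $v$, the region of $\iota(w|_T,f_v)$ lies in $\mathcal R$. Choose $K$ such that evaluating $\gamma$ at $T$ visits no time after $T+K$.

If $w|_T$ is bad, then $\gamma$ fails at $T$ by Lemma 3. By the choice of $K$, the prefix $w|_{T+K}$ is informative for $\neg\Box\gamma$.

If $w|_{T+K}$ is not bad, extend it to a trace $w'$ satisfying $\phi$. The true choice of $v$ makes $\gamma$ hold at $T$ on $w'$, and hence on $w$. So $\Box\gamma$ holds exactly on the traces with no bad prefix.

Every formula $\Box\gamma'$ with $\gamma'$ almost past is safe, because $\gamma'$ has bounded look-ahead. Finally, $\phi$ is safe iff it is equivalent to $\Box\gamma$, which is decidable by Proposition 1. ∎

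### Proof of Theorem 3

**Item 1.** We adapt a standard counting argument (cf. Kupferman and Vardi 2001). Consider the safe formula

$$\neg\mathsf F\Big(q\wedge\bigwedge_{i=1}^k\big((p_i\wedge\mathsf F(r\wedge p_i))\vee(\neg p_i\wedge\mathsf F(r\wedge\neg p_i))\big)\Big).$$

For a set $V$ of valuations of $p_1,\dots,p_k$, let $w_V$ list $V$ at isolated $q$-events in $(0,1)$ and have no other events.

Suppose a causal formula with $N<2^k$ nodes defines the bad prefixes, and let $c\ge1$ bound its constants. On $w_V$, a node of depth $d$ is constant after $1+dc$. So all nodes are constant on $[T_0-c,T_0]$, where $T_0=2+(N+1)c$.

There are $2^{2^k}$ sets, so some $V\ne V'$ give the same node values on this interval. By induction on nodes, the values continue to agree under any common continuation. Add one $r$-event at $T_0+1$, labeled by a valuation in the symmetric difference of $V$ and $V'$. Exactly one of the resulting prefixes is bad, a contradiction.

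**Item 2.** Suppose $\psi$ is an intentionally safe MITL equivalent of $\phi_=$. A prefix is then bad iff it is informative for $\neg\psi$.

Pad prefixes ending at $2$ with empty letters, and add a fresh proposition true exactly on $(-\infty,2]$. Conjoin this proposition to every subformula of the negation normal form of $\neg\psi$. The resulting MITL formula $\chi$ holds at $0$ on a padded prefix iff that prefix is bad. For a suitable time unit $1/L$, rewrite $\chi$ as a unit formula with $h$ nodes.

Let $N$ be a multiple of $L$. For $V,V'\subseteq\{1/N,\dots,(N-1)/N\}$, let $w_{V,V'}$ be the padded prefix with no $q$ and with $p$ true exactly on $V\cup(1+V')$. By the example in Section 3.1, it satisfies $\chi$ iff $V=V'$.

All discontinuities of all nodes are multiples of $1/N$. So there are at most $2^h(N+1)^h$ interfaces at time $1$, against $2^{N-1}$ sets. For large $N$, some $V\ne V'$ satisfy $\iota(w_{V,V},1)=\iota(w_{V',V'},1)$. By Lemma 1, $w_{V,V'}$ satisfies $\chi$, a contradiction.

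**Item 3.** Fix a deterministic two-counter machine whose set of halting inputs is undecidable. The input is the initial value of the first counter, and halting configurations repeat forever.

We use the standard encoding of Alur, Feder, and Henzinger (1996). The $i$-th control state labels time $i$, and the counters are the numbers of isolated events of two kinds in $(i,i+1)$. Equivalences involving $\mathsf F_{[1,1]}$ copy these events exactly, apart from appending one event or deleting the last. This gives a formula $\sigma=\sigma_0\wedge\Box\sigma_1$, with $\sigma_0,\sigma_1$ bounded, whose models encode the runs on all inputs.

The formula $\sigma\wedge\mathsf F\,\mathit{halt}$ is safe. A trace violating $\sigma$ has a bad prefix because $\sigma$ is safe. If a trace satisfies $\sigma$ and never halts, its prefix up to time $1$ fixes a non-halting input, so that prefix is bad.

For each input, we can effectively generate a model of $\sigma$ with rational timestamps. Run the supposed algorithm on its prefixes ending at $1,2,3,\dots$. It eventually answers $\bot$ iff the machine does not halt on that input. Non-halting would then be semi-decidable, a contradiction. ∎

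## References

- Alur, R.; and Dill, D. L. 1994. A theory of timed automata. *Theoretical Computer Science* 126(2).
- Alur, R.; Feder, T.; and Henzinger, T. A. 1996. The benefits of relaxing punctuality. *Journal of the ACM* 43(1).
- Amara, M.; Foughali, M. A.; Bernardi, G.; Francalanza, A.; and Ordoño Wallig, N. 2026. On the monitorability of linear-time timed logics. arXiv:2611.25276.
- Bauer, A.; Leucker, M.; and Schallhart, C. 2011. Runtime verification for LTL and TLTL. *ACM TOSEM* 20(4).
- Brunello, A.; Geatti, L.; Montanari, A.; and Saccomanno, N. 2025. Automata-less monitoring via trace-checking (extended version). arXiv preprint.
- Chang, E.; Manna, Z.; and Pnueli, A. 1992. Characterization of temporal property classes. *ICALP*.
- Gabbay, D. 1989. The declarative past and imperative future. *Temporal Logic in Specification*, LNCS 398.
- Gabbay, D.; Pnueli, A.; Shelah, S.; and Stavi, J. 1980. On the temporal analysis of fairness. *POPL*.
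- Grosen, T. M.; Kauffman, S.; Larsen, K. G.; and Zimmermann, M. 2022. Monitoring timed properties (revisited). *FORMATS*.
- Henzinger, T. A.; Raskin, J.-F.; and Schobbens, P.-Y. 1998. The regular real-time languages. *ICALP*.
- Hirshfeld, Y.; and Rabinovich, A. 2004. Logics for real time: decidability and complexity. *Fundamenta Informaticae* 62(1).
- Ho, H.-M.; Ouaknine, J.; and Worrell, J. 2019. On the expressiveness and monitoring of metric temporal logic. *Logical Methods in Computer Science* 15(2).
- Hunter, P.; Ouaknine, J.; and Worrell, J. 2013. Expressive completeness for metric temporal logic. *LICS*.
- Kamp, H. 1968. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA.
- Kupferman, O.; and Vardi, M. Y. 2001. Model checking of safety properties. *Formal Methods in System Design* 19(3).
- Maler, O.; and Ničković, D. 2004. Monitoring temporal properties of continuous signals. *FORMATS/FTRTFT*.
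- Maler, O.; Ničković, D.; and Pnueli, A. 2007. On synthesizing controllers from bounded-response properties. *CAV*.
- Ouaknine, J.; Rabinovich, A.; and Worrell, J. 2009. Time-bounded verification. *CONCUR*.
- Ouaknine, J.; and Worrell, J. 2007. On the decidability and complexity of metric temporal logic over finite words. *Logical Methods in Computer Science* 3(1).
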